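# Co-evolution of Opinions and Social Ties in Small Steps: Generic Structural Balance on Every Connected Simple Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Luo and Gao proposed a model in which opinions move along signed ties, and ties move with the agreement of opinions. They analyzed its continuous-time version on the complete graph. From simulations of the discrete-time version, they conjectured that all opinions and ties become extreme on every connected graph, and they reported that structural balance is reached.

We prove both statements for the discrete-time model with symmetric ties and small step size. Fix a connected graph without loops, and draw the initial state from any distribution with a density. With probability tending to one as the step size tends to zero, every opinion and tie grows doubly exponentially, and from some time on every cycle is balanced. If every vertex has a loop, the same holds with one additional possible outcome: all opinions tend to zero.

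The two camps need not settle. They are eventually periodic, with a period dividing the least power of two that exceeds the diameter, and this bound is attained. The conjecture is false in continuous time: on a loopless graph of diameter at least five, some opinions stay bounded for almost every initial state.

## 1 Introduction

People adopt the views of those they like, and they come to like those who share their views. Each person applies these two rules only within a small circle of acquaintances. Can the rules nevertheless organize an entire society into two camps?

Structural balance theory [10, 5] describes what such a society looks like. A signed network is balanced if the product of the signs around every cycle is positive. Equivalently, its vertices split into two camps, one possibly empty, with positive ties inside the camps and negative ties between them. On a complete graph it suffices to check triangles. On a sparse graph, balance is a global condition, since a long cycle can be unbalanced without any of its members noticing.

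Wang, Luo and Gao [22] introduced a model of the two rules in which neither rule mentions balance. On the complete graph with self-appraisals, they reduced its continuous-time version to a matrix Riccati equation. Their main theorem states that generically either balance emerges or the opinions vanish. The reduction is lost when edges are missing, and they left general graphs open. They conjectured that on a connected graph all opinions and weights go to extreme values. Their evidence came from the discrete-time model with step size 0.01, which reached balance in all but specially constructed runs.

### 1.1 Our Contribution

We determine the generic long-time behavior of the discrete-time model for small step size. The graph is any connected graph with either no loops or a loop at every vertex, and ties are symmetric.

1. **Balance.** For almost every initial state, in the small-step sense of Theorem 4.1, all opinions and ties diverge and every cycle is balanced at all large times. The only alternative is that the opinions vanish, and this requires loops.
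2. **Growth.** Divergence starts in a complete multipartite *core*. A vertex at distance $d\ge1$ from the core satisfies $\log|v_i(t)|=\Lambda2^t-\Theta(t^d)$, with the same $\Lambda>0$ for all vertices.
3. **Cycling camps.** The sign of that vertex is eventually periodic, with period dividing the least power of two greater than $d$. The bound is attained on open sets of initial states (Proposition 5.1). Thus balance does not imply sign stability.
4. **Continuous time differs.** On loopless graphs, the differential equation generically blows up before the divergence has travelled two edges, and it can leave triangles unbalanced (Proposition 5.2).

The results also cover the multi-topic model of [22]. Our threshold on the step size is not explicit, and it depends on the graph and on a compact set of initial states.

The proof has two parts. First, we show that the continuous flow almost never blows up along a degenerate direction. Excluding strict saddles is not enough for this. Second, we follow the discrete orbit beyond the blow-up time and show, one distance layer at a time, that opposing influences on a vertex almost never cancel.

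## 2 Related Work

### 2.1 Opinion Dynamics and Social Influence

Altafini [3] related polarization to balance on a fixed signed network. Liu et al. [14] coupled opinions to appraisals between all pairs of individuals and obtained balance under a non-vanishing condition on the appraisals. Nugent, Calatayud Fernández and Gomes [18] prove clustering for opinions coupled to nonnegative weights.

### 2.2 Structural Balance and Signed Networks

Marvel et al. [16] and Cisneros-Velarde and Bullo [7] study continuous tie dynamics on complete graphs. Mei et al. [17] treat incomplete networks with randomized updates of discrete appraisals. These models update ties directly from neighboring ties. See [21] for a recent survey. We know of no published convergence theorem for the discrete-time model of [22], even on the complete graph.

### 2.3 Gradient Flows and Cliques

The potential of the model is essentially the cubic form by which Nesterov expressed the Motzkin–Straus clique problem as optimization on a sphere (see [13]). At large amplitude, products of consecutive opinions follow a signed version of the replicator iteration used for that problem [19]. Polar blow-up was used to exclude non-strict saddles by Achour, Hryniewicz and Westdickenberg [2]. Lemma B.2 applies the same idea along a manifold of equilibria.

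## 3 Co-Evolution Model

Let $G$ be a connected graph with $n\ge2$ vertices, diameter $D$ and adjacency matrix $A$. We assume that $G$ is *loopless* (all $A_{ii}=0$) or *looped* (all $A_{ii}=1$). A state is a pair $z=(V,W)$, where $V=(v_i)\in\mathbb R^n$ and $W=[w_{ij}]$ is symmetric and supported on the edges. With step size $h>0$, the model is

$$V(t+1)=V(t)+hW(t)V(t),\qquad W(t+1)=W(t)+h\,A\circ V(t)V(t)^T, \tag{1}$$

where $\circ$ is the entrywise product. Its continuous-time version is

$$V'=WV,\qquad W'=A\circ VV^T. \tag{2}$$

Put $|z|^2=|V|^2+\frac12\|W\|^2$, with the Frobenius norm on $W$. Then (2) is the gradient flow of $F(z)=\frac12V^TWV$, as noted in [22] for loopless graphs. Replacing $z$ by $hz$ turns (1) into iteration of

$$\Phi(z)=z+\nabla F(z).$$

Since $\det D\Phi$ is a nonzero polynomial, preimages of null sets under $\Phi$ are null.

A *profile* is a nonzero state $\zeta$ with $\nabla F(\zeta)=\zeta$. It has the form $(y,A\circ yy^T)$. Write $x=y\circ y$, $f=Ax$ and $S=\operatorname{supp}y$. The profile equation says that $f_i=1$ on $S$. Thus $x$ lies in

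$$\Delta_S=\{x\in\mathbb R^S_{>0}:A_Sx=\mathbf 1\},$$

where $A_S$ is the principal submatrix on $S$.

The directions $\theta=\zeta/|\zeta|$ of profiles are the critical points of $F$ on the unit sphere with $F>0$. Let $H=\nabla^2F(\zeta)$, so that $H\zeta=2\zeta$. The spherical Hessian at $\theta$ is $3F(\theta)(H-I)$ restricted to $\zeta^\perp$. We call $\zeta$ *stable* if this Hessian is negative semidefinite. We call it *regular* if, in addition, $f_u<1$ for all $u\notin S$.

**Lemma 3.1.** *Let $\zeta$ be a profile and let $P=A_S\operatorname{diag}(x)$.*

1. *The nonzero eigenvalues of $H$ are $|S|$ copies of $-1$, together with the nonzero numbers among $1+\pi$ ($\pi$ an eigenvalue of $P$) and $\pm\sqrt{f_u}$ ($u\notin S$).*
2. *Let $\zeta$ be stable. Then all $f_u\le1$. If $G$ is loopless, $S$ induces a complete multipartite graph with $k\ge2$ parts, and $\Delta_S$ consists of the positive vectors giving each part mass $1/(k-1)$. If $G$ is looped, $S$ is a clique and $x$ has mass $1$. Apart from a simple eigenvalue $1$, the only possible eigenvalues of $P$ are $0$ and, in the loopless case, $-1/(k-1)$.*
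3. *If $\zeta$ is regular, the nearby profiles with support $S$ form a manifold with tangent space $\ker(H-I)$.*

The proof is in Appendix A. We also use four standard results.

**(F1)** A relatively compact orbit of an analytic gradient flow on an analytic Riemannian manifold converges [15]. If it is nonconstant, its unit secants at the limit point converge [11].

**(F2)** For a $C^2$ vector field, the points whose orbits converge to an equilibrium with an eigenvalue of positive real part form a null set. This follows from the center-stable manifold theorem; see [12] for the argument.

**(F3)** Suppose that an equilibrium of a smooth vector field has no eigenvalue of positive real part. It has a local center manifold $\mathcal C$ of any prescribed finite smoothness. This manifold contains all nearby equilibria and can be chosen invariant under a finite group of symmetries fixing the point. A $C^1$ submersion retracts a neighborhood onto $\mathcal C$ and sends orbits to orbits [6], [20, Chapter 5].

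**(F4)** Suppose that a smooth flow or map has a manifold of fixed points, and that all transverse eigenvalues at one of them are strictly stable. An orbit starting within a small distance $\epsilon$ of that point converges to a point of the manifold, with error $O(\epsilon e^{-ct})$ [4, 9].

## 4 Analysis of the Opinion and Social Tie Evolution

Call an orbit of (1) *ordered* if there are a number $\Lambda>0$ and a *core* $S$, the support of a regular profile, with the following properties. Here $d(i)$ is the distance from $i$ to $S$.

- **(O1)** $\log|v_i(t)|=\Lambda2^t+O(1)$ for $i\in S$, and $\log|v_i(t)|=\Lambda2^t-\Theta(t^{d(i)})$ for $i\notin S$.
- **(O2)** $w_{ij}(t+1)/\big(h\,v_i(t)v_j(t)\big)\to1$ on every edge.
- **(O3)** The sign of $v_i(t)$ is eventually periodic, with period dividing the least power of two greater than $d(i)$.

In an ordered orbit all opinions and ties diverge. By (O2), every cycle has a strictly positive product at all large times, and the camps at time $t+1$ are given by the signs of $V(t)$.

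**Theorem 4.1.** *Let $G$ be connected, and either loopless or looped. There is an open set $\Omega$ of states, of full measure, such that every compact $K\subset\Omega$ has a threshold $h_0>0$ with the following property. For every $0<h<h_0$ and almost every initial state in $K$, one of the following holds:*

1. *the orbit of (1) is ordered;*
2. *$G$ is looped, $V(t)\to0$, and $W(t)$ converges to a negative definite matrix.*

*In particular, for a random initial state with any fixed density, the probability that one of these holds tends to $1$ as $h\to0$.*

### 4.1 Formation of the Core

**Proposition 4.2.** *For almost every initial state, the solution of (2) has one of two behaviors. Either it blows up in finite time and $z/|z|$ converges to the direction of a regular profile, or $G$ is looped and the solution converges to $(0,W^*)$ with $W^*$ negative definite.*

The proof is in Appendix B.

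### 4.2 Spread of Balance

**Proposition 4.3.** *Let $\zeta$ be a regular profile with support $S$. There is an open set $\mathcal B$ containing $\{\lambda\zeta:\lambda>0\}$ such that the $\Phi$-orbit of almost every point of $\mathcal B$ is ordered with core $S$.*

The proof is in Appendix C. The two propositions imply the theorem as follows.

*Proof of Theorem 4.1.* Let $z$ be a state as in Proposition 4.2. It suffices to find a neighborhood of $z$ and a threshold valid there; we then take $\Omega$ to be the union of these neighborhoods. System (1) is the Euler scheme for (2). It therefore approximates (2) on compact intervals of existence, uniformly for initial states near $z$.

In the second case of Proposition 4.2, the discrete orbit comes as close as we wish to $(0,W^*)$ at some step $t_0$. While $W$ stays near $W^*$, we have $|V(t+1)|\le(1-ch)|V(t)|$. The total subsequent change of $W$ is then at most $|V(t_0)|^2/c$. This gives outcome 2.

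In the first case, let $\theta^*$ be the limit direction and pass to the variable $hz$. The orbit reaches a point $r\theta$ with $r=O(h)$ and with $\theta$ as close to $\theta^*$ as we wish. Writing grad for the spherical gradient,

$$\Phi(r\theta)=r(1+3rF(\theta))\,\big(\theta+\gamma\operatorname{grad}F(\theta)\big),\qquad\gamma=\frac r{1+3rF(\theta)}.$$

By Lemma 3.1(3), the gap $e(\theta)=F(\theta^*)-F(\theta)$ satisfies $0\le e\le C|\operatorname{grad}F|^2$ near $\theta^*$. Fix a small $r_0$. For $r\le r_0$, the next direction $\theta^+$ satisfies

$$e(\theta)-e(\theta^+)\ge\tfrac\gamma2|\operatorname{grad}F|^2,\qquad|\theta^+-\theta|\le\gamma|\operatorname{grad}F|.$$

As in [1], it follows that $|\theta^+-\theta|\le C\big(\sqrt{e(\theta)}-\sqrt{e(\theta^+)}\big)$. Summing, we see that the direction stays as close to $\theta^*$ as we wish while $r\le r_0$, uniformly in $h$.

Meanwhile $r+cr^2\le r^+\le2r$, so $r$ enters $[r_0,2r_0]$. At that moment the state is close to the compact segment $[r_0,2r_0]\theta^*$, and hence lies in $\mathcal B$. Proposition 4.3 gives outcome 1 outside a null set. ∎

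## 5 Examples and Extensions

The next two results are proved in Appendix D.

**Proposition 5.1 (cycling camps).** *Let $d=2^k$ with $k\ge1$. Let $G$ be a loopless triangle with a pendant path of $d$ edges. For every $h>0$ there is a nonempty open set of initial states in which almost every orbit is ordered, and the sign of the last tie of the path has eventual least period $2d$. These open sets depend on $h$, but can be chosen inside one compact subset of $\Omega$.*

Here $D=d+1$, so $2d$ is the least power of two exceeding the diameter. For comparison, threshold dynamics with fixed symmetric weights have period at most two [8].

**Proposition 5.2 (continuous time).** *Let $G$ be loopless. For almost every initial state of (2), the opinion and the ties of every vertex at distance at least two from the support of the limit profile have finite limits at the blow-up time. Such a vertex exists if $D\ge5$. If $G$ consists of two triangles joined by a path of two edges, then on an open set of initial states one triangle is unbalanced throughout the evolution.*

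**Several topics.** In the multi-topic model of [22], each opinion $V_i$ lies in $\mathbb R^m$, and each tie is a matrix $W_{ij}=W_{ji}^T$ driven by $V_iV_j^T$. In discrete time this is (1) for the adjacency matrix $A\otimes\mathbf 1\mathbf 1^T$. That graph is again connected, and again loopless or looped, so Theorem 4.1 applies. In outcome 1, $W_{ij}(t+1)$ is entrywise asymptotic to $hV_i(t)V_j(t)^T$.

## 6 Conclusion and Future Work

With small discrete steps, the two local rules generically produce global balance on every connected loopless graph, although the camps may cycle forever. Our proof does not cover arbitrary step sizes, asymmetric ties, or graphs in which only some vertices have loops. It would also be useful to estimate $h_0$, and to find the limiting probability of cycling as $h\to0$.

## Appendix A. Model

*Proof of Lemma 3.1.* (1) We have

$$H(\delta V,\delta W)=\big((A\circ yy^T)\delta V+\delta W\,y,\ A\circ(y\,\delta V^T+\delta V\,y^T)\big).$$

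Ties with both ends outside $S$ lie in the kernel. For $u\notin S$, the coordinates $v_u$ and $(w_{uj})_{j\in S}$ form an invariant block whose only possible nonzero eigenvalues are $\pm\sqrt{f_u}$.

On the remaining block, the range of $H$ lies among the vectors

$$\delta v_i=y_i\alpha_i,\qquad\delta w_{ij}=A_{ij}y_iy_j(\eta_i+\eta_j).$$

On these, $H$ acts by $(\alpha,\eta)\mapsto(P\alpha+(I+P)\eta,\alpha)$, and this map vanishes on the kernel of the parametrization. Its characteristic polynomial is

$$\prod_\pi(\mu^2-\pi\mu-1-\pi)=\prod_\pi(\mu+1)(\mu-1-\pi).$$

(2) The stochastic matrix $P$ is similar to $\operatorname{diag}(x)^{1/2}A_S\operatorname{diag}(x)^{1/2}$. By (1), stability implies that all $f_u\le1$ and that $A_S$ has exactly one positive eigenvalue. Since $A_Sx=\mathbf 1$, the form $A_S$ is negative semidefinite on $\mathbf 1^\perp$.

Let $i\ne j$ be nonadjacent vertices of $S$, and put $\delta=e_i-e_j$. In the looped case $\delta^TA_S\delta=2$, which is impossible. In the loopless case $\delta^TA_S\delta=0$. Then $A_S\delta$ is orthogonal to $\mathbf 1^\perp$ and to $x$, so it vanishes. Thus nonadjacent vertices have the same neighbors in $S$, and $G[S]$ is complete multipartite. The descriptions of $\Delta_S$ and of the spectrum of $P$ follow directly.

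(3) Both the manifold and $\ker(H-I)$ have dimension $\dim\ker A_S$. ∎

## Appendix B. Formation of the Core

Write $z=r\theta$ with $|\theta|=1$, and put $d\tau=r\,dt$. With dots for $\tau$-derivatives, (2) becomes

$$\dot\theta=\operatorname{grad}F(\theta),\qquad\dot r=3rF(\theta). \tag{3}$$

If $F$ is ever positive, then $r$ grows exponentially in $\tau$. The solution then blows up at a finite time $t$, and by (F1) its direction converges to that of a profile. Otherwise $r$ is nonincreasing and the solution converges to a critical point of $F$.

### B.1 Two lemmas

**Lemma B.1.** *If $\theta(\tau)$ converges to the direction $\theta^*$ of a profile $\zeta$, then*

$$\int_\tau^\infty|\dot\theta|^2=O(\tau^{-2}),\qquad|\theta(\tau)-\theta^*|=O(\tau^{-1/2}).$$

*Proof.* For a state $z$ near $\zeta$, put $x=V\circ V$, $g=\mathbf 1-Ax$ and $\chi(x)=\frac12\mathbf 1^Tx-\frac14x^TAx$. Then

$$\Psi(z):=\tfrac12|z|^2-F(z)=\tfrac14\|W-A\circ VV^T\|^2+\chi(x).$$

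Let $\epsilon=|\nabla\Psi(z)|$. Then $W-A\circ VV^T=O(\epsilon)$ and $x_ig_i^2=O(\epsilon^2)$. We use an error-bound argument of the kind familiar from quadratic programming. Let $I=\{i:|g_i|\le x_i\}$. Then $x$ satisfies the linear system

$$g_i=0\quad(i\in I),\qquad x_i=0\quad(i\notin I)$$

up to $O(\epsilon^{2/3})$. For $z$ close to $\zeta$, the vector $x(\zeta)$ solves this system exactly. So there is a solution $\bar x$ with $|x-\bar x|=O(\epsilon^{2/3})$. As $\nabla\chi=g/2$, the function $\chi$ is constant on the solution set. Also

$$\chi(x)-\chi(\bar x)=\tfrac12\sum_{i\notin I}g_ix_i+O(\epsilon^{4/3})=O(\epsilon^{4/3}),$$

because $x_i|g_i|\le(x_ig_i^2)^{2/3}$ for $i\notin I$. Thus $|\Psi(z)-\Psi(\zeta)|\le C|\nabla\Psi(z)|^{4/3}$.

At $z=\theta/(3F(\theta))$ we have $\Psi=1/(54F(\theta)^2)$ and $\nabla\Psi=-\operatorname{grad}F(\theta)/(9F(\theta)^2)$. Hence $e=F(\theta^*)-F(\theta)$ satisfies $\dot e=-|\dot\theta|^2\le-ce^{3/2}$. This gives the first estimate. The second follows by Cauchy–Schwarz on dyadic intervals. ∎

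**Lemma B.2.** *Let a $C^{m+2}$ vector field in coordinates $(\sigma,\eta)$ be $O(|\eta|^m)$, where $m\ge2$. Let $Y_\sigma(\eta)$ be the term of degree $m$ in its $\eta$-component. If an orbit with $\eta\neq0$ converges to $(\sigma^*,0)$ and $\eta/|\eta|\to\omega$, then $Y_{\sigma^*}(\omega)=\kappa\omega$ for some $\kappa\le0$. Moreover:*

1. *The orbits for which $DY_{\sigma^*}(\omega)-\kappa I$ has an eigenvalue of positive real part fill a null set.*
2. *Suppose that $m=2$ and the field is a gradient. For an orbit converging to $(\sigma^*,0)$, let $\psi$ be the cubic Taylor term of the potential there. The orbits with a limit secant at which the Hessian of $\psi$ has a positive eigenvalue fill a null set.*

*Proof.* Use polar coordinates in $\eta$ and divide the field by $|\eta|^{m-1}$. The result extends as a $C^2$ field across radius zero, and the set of radius zero is invariant. The orbit converges to $(\sigma^*,0,\omega)$ in infinite rescaled time, so this point is an equilibrium. This gives $Y_{\sigma^*}(\omega)=\kappa\omega$, and $\kappa\le0$ because the radius tends to zero.

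The linearization along the invariant sphere is $DY_{\sigma^*}(\omega)-\kappa I$ modulo $\omega$. The omitted eigenvalue is $(m-1)\kappa\le0$. So (F2) gives (1).

For (2), the quadratic term of the field is $\nabla\psi$, and it depends only on $\eta$. Hence the secant has a nonzero $\eta$-part, and the Hessian of $\psi$ annihilates the $\sigma$-directions. The map it induces on the quotient is a positive multiple of $DY_{\sigma^*}(\omega)$. The latter therefore has a positive eigenvalue, and (1) applies. ∎

To find positive eigenvalues, we use the following fact: a symmetric form with an isotropic vector outside its kernel is indefinite.

### B.2 Proof of Proposition 4.2 for bounded solutions

If $G$ is loopless, (2) preserves volume. The states whose forward orbits stay in a given closed ball form a compact forward invariant set. By Poincaré recurrence, almost all of them are recurrent. Recurrent points of a gradient flow are critical, so this set is null.

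Let $G$ be looped. The critical points are the states $(0,W^*)$, and by (F2) we may assume that $W^*\preceq0$. Stratify the semialgebraic set of singular such $W^*$ into manifolds $\mathcal M$ of constant rank. By (F3) and a countable cover, it suffices to work in a center manifold $\mathcal C$ at a point of $\mathcal M$. We must show that the orbits in $\mathcal C$ converging to a point of $\mathcal M$ fill a null subset of $\mathcal C$.

Since the rank is constant, the field on $\mathcal C$ vanishes to second order along $\mathcal M$. At a limit $(0,W^*)$, the tangent space of $\mathcal C$ consists of the states $(\xi,Z)$ with $\xi\in\ker W^*$. The cubic term of $F|_{\mathcal C}$ is $\psi=\frac12\xi^TZ\xi$. Also

$$\frac d{dt}\big(|V|^2-\|W-W^*\|^2\big)=2V^TW^*V\le0,$$

so $|V|\ge\|W-W^*\|$ along the orbit. Hence the limit secant $(\xi,Z)$ of a nonconstant orbit has $\xi\ne0$. For the Hessian of $\psi$ at this secant, the vector $(0,I)$ is isotropic and pairs nontrivially with $(\xi,0)$. Lemma B.2(2) finishes this case.

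### B.3 Proof of Proposition 4.2 for unbounded solutions

By (F2), almost every limit profile is stable. Fix $S$ and a nonempty set $U$ disjoint from it. Let $\mathcal M$ be the set of directions of stable profiles with support $S$ and with $\{u\notin S:f_u=1\}=U$. As before, it suffices to take a center manifold $\mathcal C$ of the spherical flow at a point of $\mathcal M$, and to show that almost no orbit in $\mathcal C$ converges to a point of $\mathcal M$.

**The reduced equations.** For $u\in U$, changing the signs of $v_u$ and of all $w_{uj}$ with $j\ne u$ is a symmetry fixing the base point. Choose $\mathcal C$ of class $C^{10}$ and invariant under these symmetries.

By Lemma 3.1, $\mathcal C$ has coordinates $(s,\xi)$ of the following kind. For $u\in U$, $\xi_u$ is the $v_u$-coordinate. The vector $s$ consists of affine functions of $(v_i^2)_{i\in S}$ that restrict to affine coordinates on $\Delta_S$. The set $\xi=0$ consists of equilibria. After a constant change of time scale,

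$$\dot s=\sum_ub_u(s)\xi_u^2+O(|\xi|^4),\qquad
\dot\xi_u=\xi_u\Big(\sqrt{f_u(s)}-1+\sum_{u'}R_{uu'}(s)\xi_{u'}^2+O(|\xi|^4)\Big). \tag{4}$$

These are Taylor expansions and may be differentiated once. We discard the invariant null set on which some $\xi_u$ vanishes.

Call $u\in U$ *flat* if $f_u\equiv1$ on $\Delta_S$, and *tilted* otherwise. In the loopless case a flat vertex misses one part of $S$ entirely and is joined to the rest of $S$. In the looped case it is joined to all of $S$. In both cases, moving mass to $u$ from a suitable vertex of $S$ produces further profiles. So the whole slice $\{\xi_{u'}=0\text{ for }u'\ne u\}$ consists of equilibria, and

$$b_u\equiv0,\qquad R_{uu}\equiv0\qquad\text{for flat }u. \tag{5}$$

**Case 1: all vertices of $U$ are flat.** Since $\dot\xi=O(|\xi|^3)$, we have $|\xi|\ge c\tau^{-1/2}$ for large $\tau$. Lemma B.1 gives $|\xi|=O(\tau^{-1/2})$, and then (4) and (5) give $|s-s^*|=O(\tau^{-1})$. By (F1), $\xi/|\xi|$ has a limit $\omega$.

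Apply Lemma B.2 with $m=3$, $\eta=\xi$ and $Y(\xi)_u=\xi_u\sum_{u'}R_{uu'}\xi_{u'}^2$. The derivative of $|\xi|^{-2}$ tends to $-2\kappa$, so $\kappa<0$. The matrix $DY(\omega)-\kappa I$ preserves the coordinate subspace on the support of $\omega$. By (5), its diagonal vanishes there. It also has the eigenvalue $2\kappa<0$ there, so another eigenvalue has positive real part. Lemma B.2(1) applies.

Now suppose that some vertex is tilted. Write $s=(\sigma,\rho)$, where $\rho\in\mathbb R^\nu$, $\nu\ge1$, is a basis for the span of the affine functions $f_u-1$, $u\in U$. Then $\mathcal M=\{\rho=0,\xi=0\}$, and

$$\sqrt{f_u}-1=\ell_u(\rho)+O(|\rho|^2).$$

The linear form $\ell_u$ is nonzero exactly when $u$ is tilted.

**Case 2: the limit secant has a nonzero $\xi_u$-component for some tilted $u$.** The field vanishes to second order along $\mathcal M$. By (4) and symmetry, the cubic term of the potential is $\psi=\sum_uc_u\ell_u(\rho)\xi_u^2$ with $c_u>0$. For its Hessian at the secant, a $\rho$-direction on which $\ell_u\ne0$ is isotropic and outside the kernel. Lemma B.2(2) applies.

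**Case 3: all tilted components of the limit secant vanish.** By Lemma B.1, $\xi_u^2=o(1/\tau)$ for every tilted $u$. We use a volume argument. Work in one orthant of $\xi$, with coordinates $(s,q)$, where $q_u=\log|\xi_u|$. By (4) and (5), the divergence in these coordinates is

$$O\Big(\sum_{u\text{ tilted}}\xi_u^2+|\xi|^4\Big)=o(1/\tau).$$

Suppose that these orbits fill a set of positive measure. By Egorov's theorem, all our estimates are uniform on a bounded subset $E$ of positive measure. By Liouville's formula, for large $\tau$ the time-$\tau$ map multiplies the volume of every measurable subset of $E$ by at least $c\tau^{-0.01}$.

On the other hand, $\dot q=\ell(\rho)+O(1/\tau)$, where $\ell=(\ell_u)_{u\in U}$. So at time $\tau$,

$$|\rho|=O(\tau^{-1/2}),\qquad q=\ell(J)+O(\log\tau),\qquad J=\int_0^\tau\rho=O(\tau^{1/2}). \tag{6}$$

Thus $q$ is within $O(\log\tau)$ of a fixed $\nu$-dimensional disc of radius $O(\tau^{1/2})$. The region described by (6) has volume $O(\log^n\tau)$.

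Call a time $\tau$ *active* for an orbit if $|\xi_u|\ge1/\tau$ for some tilted $u$. Then $\ell_u(J)=O(\log\tau)$, which confines the state to a region of volume $O(\tau^{-1/2}\log^n\tau)$. The points of $E$ for which $\tau$ is active therefore have measure $O(\tau^{-0.45})$. By Fubini's theorem, for almost every point of $E$, the integral of $\tau^{-0.6}$ over its active times is finite. Its active times in $[\tau,2\tau]$ then have measure $O(\tau^{0.6})$.

By Cauchy–Schwarz and Lemma B.1, these times contribute $O(\tau^{-0.7})$ to the variation of $s$. At inactive times, (4) and (5) give $\dot s=O(\tau^{-2})$. Summing over dyadic intervals yields $|\rho|=O(\tau^{-0.7})$.

Pass to a subset of $E$ of positive measure on which this bound is uniform. By (6), its image at time $\tau$ has volume $O(\tau^{-0.2}\log^n\tau)$. This contradicts the lower bound $c\tau^{-0.01}$, and Proposition 4.2 is proved. ∎

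## Appendix C. Spread of Balance

We prove Proposition 4.3. Throughout, $h=1$ and $L_d$ is the set of vertices at distance $d$ from $S$.

### C.1 The normalized map

Put $\lambda(z)=\langle z,\zeta\rangle/|\zeta|^2$, $\hat z=z/\lambda(z)$ and $\varepsilon=1/\lambda(z)$. In these coordinates $\Phi$ becomes

$$\hat\Phi(\hat z,\varepsilon)=\Big(\frac{\varepsilon\hat z+\nabla F(\hat z)}\kappa,\ \frac{\varepsilon^2}\kappa\Big),\qquad\kappa=\varepsilon+\lambda(\nabla F(\hat z)). \tag{7}$$

This map is smooth near its fixed point $(\zeta,0)$, where its derivative is $H|_{\zeta^\perp}\oplus0$. By Lemma 3.1, the eigenvalues $1$ and $-1$ have multiplicities $\dim\Delta_S$ and $|S|$. All other eigenvalues lie in $(-1,1)$.

Let $(y,W)$ be a nearby profile with support $S$, and let $\Gamma$ be a diagonal matrix on $S$ close to $I$. Then $\nabla F$ interchanges

$$(\Gamma y,\ \Gamma^{-1}W\Gamma^{-1})\qquad\text{and}\qquad(\Gamma^{-1}y,\ \Gamma W\Gamma).$$

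Normalized, and with $\varepsilon=0$, these states form a manifold of fixed points of $\hat\Phi^2$. Its tangent space is the sum of the eigenspaces for $\pm1$. By (F4), orbits starting in a small open neighborhood $\mathcal N$ of $(\zeta,0)$ stay near that point. They converge exponentially to the manifold along even times and along odd times.

Let $\mathcal B$ be the set of states whose orbits enter $\mathcal N\cap\{\varepsilon>0\}$. It is open. It contains the ray through $\zeta$ because $\Phi(\lambda\zeta)=(\lambda+\lambda^2)\zeta$. It suffices to treat orbits starting in $\mathcal N\cap\{\varepsilon>0\}$.

Along such an orbit $\lambda_{t+1}=\kappa_t\lambda_t^2$ with $\kappa_t$ close to $1$. Hence $\log\lambda_t=\Lambda2^t+O(1)$ with $\Lambda>0$. Define

$$a_i(t)=\frac{v_i(t)}{\lambda_t},\qquad p_i(t)=a_i(t)a_i(t+1),\qquad\phi_i(t)=\frac{(Ap(t))_i}{\kappa_t\kappa_{t+1}}.$$

Two steps of (1) give the identity

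$$V(t+2)=V(t)\circ A\big(V(t)\circ V(t+1)\big)+(I+W(t))V(t+1).$$

Dividing by $\lambda_{t+2}$, we obtain

$$a_i(t+2)=\phi_i(t)a_i(t)+\varepsilon_t\varrho_i(t). \tag{8}$$

Here $p_i$, $\phi_i$ and $\varrho_i$ are smooth functions of $(\hat z_t,\varepsilon_t)$.

For some $x\in\Delta_S$ close to $x(\zeta)$, the vector $p(t)$ converges exponentially to a positive multiple of $x$, and $\phi(t)\to Ax$. By regularity, the limit of $\phi_i$ lies in $[0,1)$ for $i\notin S$. It is positive for $i\in L_1$. Induction on $d\ge1$ in (8) gives

$$|a_i(t)|\le C\exp(-ct^d)\qquad\text{if }d(i)\ge d. \tag{9}$$

Indeed, the bound for $d$ implies $\phi_i=O(\exp(-ct^d))$ whenever $d(i)\ge d+1$.

We will also compare two orbits. Suppose that at time $T$ they have the same $\varepsilon$ and are at distance $O(\delta)$. Write $\Delta$ for differences between them. By (7), there is a constant $M$ such that, for $t>T$,

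$$|\Delta(\hat z_t,\varepsilon_t)|=O(\delta M^t),\qquad|\Delta\varepsilon_t|=O\big(\delta M^t\max(\varepsilon_{t-1},\varepsilon'_{t-1})\big). \tag{10}$$

### C.2 Induction on the distance

Say that a real sequence has *order $d$* if it equals

$$\prod_{k=0}^d\gamma_k^{\binom tk}\,\big(1+O(\beta^t)\big)$$

for nonzero real numbers $\gamma_k$ and some $\beta<1$. Such a sequence is eventually at least $\exp(-Ct^d)$ in absolute value. If $g(t+1)/g(t)$ has order $d-1$, then $g$ has order $d$.

We show that almost every orbit has the following properties for every $d$.

- **(P1)** For $i\in L_d$, the sequence $p_i$ has order $d$.
- **(P2)** For $i,j\in L_d$, one of $p_i/p_j$ and $p_j/p_i$ converges exponentially to a finite limit.
- **(P3)** For every nonzero $m\in\{0,1,2\}^{L_d}$,
$$\liminf_{t\to\infty}\frac{|\sum_jm_jp_j(t)|}{\max_{m_j\ne0}|p_j(t)|}>0.$$

By (P2), every nonempty subset of $L_d$ has a *dominant* element $j$: all ratios $p_l/p_j$ with $l$ in the subset converge exponentially.

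The properties hold for $d=0$. Let $d\ge1$ and assume them for all earlier layers. For $i\in L_d$, let $j(i)$ be dominant among the neighbors of $i$ in $L_{d-1}$. By (P1)–(P3) and (9),

$$\phi_i/p_{j(i)}\ \text{converges exponentially to a nonzero limit.} \tag{11}$$

In particular, $\phi_i$ has order $d-1$.

**Lemma C.1.** *Outside a null set, (P1) and (P2) hold for $L_d$.*

*Proof.* Fix $i\in L_d$ and a large $T$. For $t\equiv T\pmod2$, put $\Pi(t)=\phi_i(T)\phi_i(T+2)\cdots\phi_i(t-2)$. By (8),

$$a_i(t)=\Pi(t)\big(\alpha+O(e^{-c2^t})\big)$$

for some $\alpha$. If $\alpha\ne0$ for both parities, then

$$\frac{p_i(t+1)}{p_i(t)}=\frac{a_i(t+2)}{a_i(t)}=\phi_i(t)\big(1+O(e^{-c2^t})\big). \tag{12}$$

This proves (P1) for $i$.

Otherwise there is an integer $C$ such that, for all large $T$ of one parity and all $t\ge T$,

$$\varepsilon_t\le e^{-2^t/C},\qquad|\phi_i(t)|\ge e^{-Ct^d},\qquad|a_i(t)|\le e^{-2^t/C}\ \text{ if }t\equiv T\ (\mathrm{mod}\ 2).$$

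It suffices to show that the time-$T$ states satisfying these bounds form a null set when $T$ is large in terms of $C$. Suppose that two of them differ only in $a_i$, by $\delta>0$. By (8) and (10), for $t\equiv T\pmod 2$,

$$\Delta a_i(t+2)=\phi_i(t)\Delta a_i(t)+O(\delta e^{-c2^t}).$$

For large $T$ this gives $|\Delta a_i(t)|\ge\frac12\delta|\Pi(t)|$. That is impossible, because both values of $a_i(t)$ are doubly exponentially small. So the set meets each line in the $a_i$-direction at most once, and it is null by Fubini's theorem.

For (P2), take $i,i'\in L_d$. By (P1), either one of their two ratios tends to zero exponentially, or $|p_i/p_{i'}|$ converges exponentially to a positive limit. In the latter case, (12), (11) and (P2) for $L_{d-1}$ show that $\phi_i/\phi_{i'}$ tends to $1$ or to $-1$. The limit $-1$ contradicts (P3) for $L_{d-1}$, applied to $m_l=A_{il}+A_{i'l}$. Hence $p_i/p_{i'}$ eventually has constant sign. ∎

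The next lemma excludes cancellation. The idea is that perturbing one vertex of $L_d$ changes its contribution permanently, and the feedback through the network cannot undo the change.

**Lemma C.2.** *Outside a further null set, (P3) holds for $L_d$.*

*Proof.* Suppose that (P3) fails for $m$. Let $j$ be dominant in the support of $m$, and put $c_l=\lim m_lp_l/p_j$. Put $N=L_0\cup\dots\cup L_d$, and extend $\mathbf c=(c_l)$ by zero to $N$. Then $\mathbf c\cdot\mathbf 1=0$ and $c_j=m_j\ge1$.

*Step 1: the limiting linear system.* For $i,l\in N$, define

$$Q_{il}(t)=\frac{A_{il}p_l(t)}{\sum_{l'\in N}A_{il'}p_{l'}(t)}.$$

By the induction hypothesis, (9) and (11), $Q(t)$ converges exponentially to a matrix $Q$ with $Q\mathbf 1=\mathbf 1$. Its rows indexed by $S$ are supported on $S$, where they form $A_S\operatorname{diag}(x)$. For $k\ge1$, its rows indexed by $L_k$ are supported on $L_{k-1}$.

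Let $B=I+Q$ act on $\mathbb R^N/\mathbb R\mathbf 1$. By Lemma 3.1(2), there is $\mu\in[0,1)$, depending only on $S$, such that

$$Be_j=e_j,\qquad(B-1)^n(B-\mu)^n=0. \tag{13}$$

In particular $\|B^t\|=O((1+t)^n)$.

By (P1), $|a_l(t)|\ge e^{-Ct^d}$ for $l\in N$ and large $t$. Together with (1), (8) and (9), this shows that for $l\in N$ the quantity

$$\frac{(I+W(t))_{lj}\,v_j(t)}{v_l(t+1)} \tag{14}$$

equals $Q_{lj}(t-1)$ up to an exponentially small error. So it tends to zero exponentially.

*Step 2: making the bounds uniform.* Divide the exceptional orbits into countably many classes. In each class we fix $m$, $j$, the eventual sign patterns of the $p_l$ for $l\in N$, an integer $C$ and a rational $\beta<1$. We require $\|Q\|,|\mathbf c|\le C$ and, for all $t\ge T$:

- $\varepsilon_t\le e^{-2^t/C}$, and $|a_u(t)|\le e^{-t^{d+1}/C}$ for $u\notin N$;
- $|p_i(t)|$ and $|\sum_{l\in N}A_{il}p_l(t)|$ are at least $e^{-Ct^d}$ for $i\in N$;
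- $Q(t)-Q$, the differences $m_lp_l/p_j-c_l$, and (14) have size at most $\beta^t$.

We may take $T$ as large as we wish in terms of $C$ and $\beta$. The implied constants below do not depend on $T$. We show that the time-$T$ states of a class meet every line in the $a_j$-direction in a discrete set. Fubini's theorem then proves the lemma.

*Step 3: comparing two orbits.* Suppose that two such states differ only by multiplying $a_j$ by $e^\delta$, where $\delta>0$ is small. Let $Q$ and $\mathbf c$ belong to the first orbit. Put $\xi_l(t)=\log(p_l'(t)/p_l(t))$, and regard $\xi$ as an element of $\mathbb R^N/\mathbb R\mathbf 1$. The bound on (14) gives

$$\xi(T)=\delta\big(e_j+O(\beta^T)\big). \tag{15}$$

Multiply (8) by $a_i(t+1)$ and take logarithms. For $i\in N$,

$$\log|p_i(t+1)|=\log|p_i(t)|+\log\Big|\sum_{l\in N}A_{il}p_l(t)\Big|-\log(\kappa_t\kappa_{t+1})+\mathrm{err}_i(t).$$

The error comes from the term $\varepsilon_t\varrho_i$ and from the $p_u$ with $u\notin N$. Each such $p_u$ is a product of two small factors, so (10) gives $\Delta p_u=O(\delta M^te^{-t^{d+1}/C})$. The denominators cost only $e^{O(t^d)}$. Since $d\ge1$, we obtain $\Delta\mathrm{err}_i=O(\delta\beta^t)$. Also

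$$\Delta\log\Big|\sum_{l\in N}A_{il}p_l\Big|=\log\Big|\sum_lQ_{il}(t)e^{\xi_l}\Big|.$$

Hence, as long as $\xi$ is small,

$$\xi(t+1)=B\xi(t)+r(t),\qquad r(t)=O\big(\beta^t(|\xi(t)|+\delta)+|\xi(t)|^2\big). \tag{16}$$

Let $t_1=T+\lceil\log^2\delta\rceil$. Take $T$ large and then $\delta$ small. Variation of constants and induction on $t$ give, for $T\le t\le t_1+2n$,

$$\xi(t)=O\big(\delta(1+t-T)^n\big),\qquad r(t)=O\big(\delta\beta^t(1+t-T)^n+\delta^{3/2}\big). \tag{17}$$

*Step 4: the contradiction.* Both orbits satisfy $\sum_lm_lp_l/p_j=O(\beta^t)$. Subtracting the two relations and using $\mathbf c\cdot\mathbf 1=0$, we find

$$\mathbf c\cdot\xi(t)=O(\beta^t+|\xi(t)|^2)=O(\delta^{3/2}),\qquad t_1\le t\le t_1+2n. \tag{18}$$

For $0\le k\le n$, put $g_k(t)=\mathbf c\cdot(B-1)^k(B-\mu)^n\xi(t)$. By (13) and (16),

$$g_n=0,\qquad g_k(t+1)-g_k(t)=g_{k+1}(t)+O(|r(t)|).$$

By (16)–(18), every $g_k(t_1)$ is $O(\delta^{3/2})$. Summing backward from $t_1$, successively for $k=n-1,\dots,0$, and using (17), we get

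$$g_0(T)=O(\beta^T\delta)+O\big(\delta^{3/2}|\log\delta|^{2n+2}\big).$$

But (13) and (15) give $g_0(T)=(1-\mu)^nm_j\delta+O(\beta^T\delta)$. These two estimates are incompatible for large $T$ and small $\delta$. ∎

### C.3 Proof of Proposition 4.3

By Lemmas C.1 and C.2, almost every orbit satisfies (P1)–(P3) on all layers. Since the $a_i$ are bounded, (P1) gives $|a_i(t)|\ge\exp(-Ct^{d(i)})$ for large $t$. Together with (9), this is (O1).

On an edge, $w_{ij}(t+1)=v_i(t)v_j(t)+w_{ij}(t)$. The first term has absolute value at least $\lambda_t^2\exp(-Ct^D)$, and the second is $O(\lambda_t)$. This is (O2).

Finally, write $\operatorname{sgn}v_i(t)=(-1)^{s_i(t)}$ with $s_i(t)\in\mathbb F_2$, and let $\partial$ be the forward difference. The sign of $p_i$ is encoded by $\partial s_i$. For large $t$, we have $\partial s_i=0$ on $S$. By (12), $\partial^2s_i=0$ on $L_1$. On the later layers, (11) and (12) give

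$$\partial^2s_i=\partial s_{j(i)}+\text{constant}. \tag{19}$$

By induction, $\partial^{d(i)+1}s_i=0$ eventually. Over $\mathbb F_2$ we have $\partial^{2^k}s(t)=s(t+2^k)+s(t)$. This is (O3). ∎

## Appendix D. Examples

*Proof of Proposition 5.1.* Let the path be $u_0,u_1,\dots,u_d$, with $u_0$ in the triangle. Let $\zeta$ be the profile with $y_i=2^{-1/2}$ on the triangle. It is regular by Lemma 3.1(1), so $\zeta\in\Omega$. We find the required states arbitrarily close to $\zeta$, that is, arbitrarily close to $h\zeta\in\mathcal B$ after rescaling.

Consider the subspace on which $v_{u_1}=-w_{u_0u_1}$ and all later coordinates of the path vanish. It is invariant, and on it

$$v_{u_1}(t+1)=(1-v_{u_0}(t))\,v_{u_1}(t).$$

Choose a point of this subspace near $h\zeta$ with $v_{u_1}\ne0$ and with $v_{u_0}(t)\ne1$ for all $t$. This excludes only countably many proper algebraic subsets. Since $a_{u_0}(t)$ is eventually close to $2^{-1/2}$, we have $a_{u_1}(t+1)/a_{u_1}(t)\le-c$ for large $t$. Hence $p_{u_1}(t)/\varepsilon_t\to-\infty$.

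Near $(\zeta,0)$, the factor $\phi_{u_1}$ is close to $1/2$. By (8), the open condition $p_{u_1}<-C\varepsilon$ therefore persists once $C$ is large. So $p_{u_1}$ is eventually negative for all initial states in a full-dimensional neighborhood of our point.

Almost every such orbit is ordered. Each path vertex has only one neighbor in the preceding layer, so the constants in (19) vanish. Thus $\partial^ls_{u_l}=1$ eventually, for $1\le l\le d$. It follows that $\partial^d(s_{u_d}+s_{u_{d-1}})=1$. Since $d$ is a power of two, (O2) shows that the last tie has opposite signs at times $t$ and $t+d$ for all large $t$. Its least period is therefore $2d$. ∎

*Proof of Proposition 5.2.* By Proposition 4.2, the limit profile is regular for almost every initial state. For $u\notin S$, the $v_u$-coordinate $\theta_u$ of the direction decays exponentially in $\tau$, by Lemma 3.1(3) and (F4). So, up to the blow-up time,

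$$\int|v_u|\,dt=\int_0^\infty|\theta_u|\,d\tau<\infty.$$

If $d(i)\ge2$, the vector $(v_i,(w_{ij})_j)$ solves a linear system whose coefficients are the opinions of the neighbors of $i$. These are integrable, so the vector has a finite limit. A complete multipartite graph has diameter at most two. Hence a vertex with $d(i)\ge2$ exists when $D\ge5$.

For the last claim, let $\zeta$ be a regular profile on the first triangle. Give each edge of the second triangle the weight $-\epsilon$, and consider all states within $\epsilon/2$ of the result. By (F4), $\int|v_u|\,dt=O(\epsilon)$ for all $u\notin S$. Grönwall's inequality then gives $v_i=O(\epsilon)$ on the second triangle. Its ties therefore change by $O(\epsilon^2)$ in total. For small $\epsilon$, all three remain negative. ∎
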